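\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Screening under Dilution and Sample Usage Constraints: The Optimal Number of Tests for Top-$2k$ Selection at Every Failure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pooled screen of $n$ samples, $k$ of them positive, should return a short list that misses no positive. Li, Chai and Lai gave sufficient numbers of tests for a list of size $2k$ when either the pool size $P_r$ or the number $P_c$ of pools per sample is limited. We impose both limits and determine the minimum number of tests over all non-adaptive designs and all decoders. For $P_c\ge2$, $k$ at least polylogarithmic in $n$, and every failure probability $\delta\in[0,1/2]$, this minimum is
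\[
\max\{n/P_r,\;kQ^{1/P_c}\},\qquad Q=(n/k)\min\{\delta^{-1/k},\,n/k\},
\]
up to a fixed power of $\log n$. In particular, never missing a positive doubles the exponent of $n/k$ given by the counting bound. When a polynomial pool size is the binding constraint, we also find the exact leading constant, outside a discrete set of exponents. The lower bound comes from an entropy analysis of a random walk on tuples of samples.
\end{abstract}

\begin{IEEEkeywords}
Large-scale screening, group testing, list decoding, dilution effect, sample usage constraint, converse bounds
\end{IEEEkeywords}

\section{Introduction}
When an outbreak begins, few people are infected and assays are scarce, so laboratories test specimens in pools \cite{dorfman}. The two kinds of error have different costs. A healthy person on a short list costs one confirmatory assay, whereas a missed carrier continues to transmit. Pooling also has physical limits: a large pool dilutes a positive specimen, and a specimen can be divided only a few times.

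Li, Chai and Lai \cite{losc} addressed this situation with Logic Screening (LoSc). Its Top-$2k$ rule discards the members of negative pools and keeps at most $2k$ of the remaining samples. Their three theorems give sufficient numbers of tests. These are of order $k^2\log n$ without constraints, at least $(n/P_r)^2\log n$ with pools of size $P_r$, and $kP_c((n-k)/\epsilon)^{1/P_c}$ with $P_c$ pools per sample. In the last case the Top-$2k$ failure probability is at most $(e\epsilon/(k+1))^{k+1}$. They treat the constraints separately and give no necessary condition.

Other work on these constraints concerns exact recovery. Gandikota et al.\ \cite{gandikota} proved counting lower bounds and analyzed the COMP decoder \cite{chan} with small error probability. Gebhard et al.\ \cite{gebhard} sharpened these results for divisible samples and for pools of constant size, and Tan et al.\ \cite{tan} did so for polynomial pool sizes. Inan et al.\ \cite{inan} studied zero error through $k$-disjunct matrices, which need $n$ tests when $P_c\le k$. Lists have mostly been studied without constraints. There $O(k\log(n/k))$ tests give a list of size $2k$ with zero error \cite{debonis,cheraghchi}, and McMorrow and Scarlett \cite{mcmorrow} found the optimal constant for vanishing error.

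These results do not say how many tests a reliable list needs under the constraints. The lower bound that we know of is the counting argument of \cite{gandikota,gebhard}. Adapted to lists, it gives roughly $k(n/k)^{1/P_c}$ however small the failure probability is. A union bound, on the other hand, reaches zero error only at $k(n/k)^{2/P_c}$.

In this work we close this polynomial gap at zero error and at every intermediate failure probability. The upper bound uses a standard design and a first moment calculation. The main contribution is the matching lower bound for arbitrary designs and decoders.

The closest mathematical precedent is Feige's hypergraph Moore bound \cite{feige}, proved up to logarithms in \cite{gkm,hkm} and in full in \cite{bandeira,schmidhuber}. Near the density of our zero-error threshold, it produces a small set of columns summing to zero modulo two. Covers defined by integer relations are studied in \cite{bgp}. Such a dependency does not by itself defeat a list of size $2k$. We need $k$ columns that cover more than $2k$ columns, and we need to know how many such sets exist. From \cite{gkm,hkm} we borrow two ideas: walks that exchange half of a hyperedge at a time, and pairing hyperedges through a common vertex when their size is odd. Entropy of walks was applied to Moore bounds in \cite{babu}. Counting by conditionally independent copies is familiar from work on Sidorenko's conjecture \cite{szegedy}, and our bound on what the ends of a walk reveal about one step is in the spirit of \cite{kv}. The proofs below use none of these results.

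Section~\ref{sec:problem} states the problem. Section~\ref{sec:method} gives the design, the decoder and the theorems. Section~\ref{sec:results} compares them with earlier bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Statement}\label{sec:problem}
The set of positives $S$ is a uniformly random $k$-subset of $[n]=\{1,\dots,n\}$. A design is a matrix $\Phi\in\{0,1\}^{m\times n}$ whose rows are pools. It is \emph{admissible} if every row has weight at most $P_r$ and every column has weight at most $P_c$. A pool is positive exactly when it meets $S$. This is the model used in the proofs of \cite{losc}. It agrees with their viral load model when each positive load is at least $P_r$ times the limit of detection.

For any $S\subseteq[n]$, the \emph{candidate set} $C(S)$ consists of the samples all of whose pools meet $S$. It contains $S$ and is increasing in $S$. A \emph{decoder} maps the outcomes to a list of at most $2k$ samples, and it \emph{fails} if the list does not contain $S$.

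Let $m^*(\delta)$ be the least number of rows of an admissible design for which some decoder fails with probability at most $\delta$. Randomized designs and decoders do not lower $m^*(\delta)$, since their best realization can be fixed. The case $\delta=0$ asks for success on every $S$. Logarithms are natural, and
\begin{align}
N=n/k,\qquad D=\min\{\delta^{-1/k},N\},\qquad Q=ND,\qquad \Lambda=\lceil\log n\rceil,
\end{align}
with $D=N$ when $\delta=0$.

\section{Screening under Both Constraints}\label{sec:method}
\subsection{Pooling Design}
The \emph{$(d,b)$ partition design} consists of $d$ independent rounds, all tested at once. Each round divides the samples uniformly at random into $b$ pools whose sizes differ by at most one. It uses $db$ tests and is admissible if $d\le P_c$ and $b\ge n/P_r$. This is the doubly regular design analyzed in \cite{tan}.

\subsection{Decoding Algorithm}
We use the decoder of \cite{losc}. It computes $C(S)$ from the negative pools, ranks the candidates by their numbers of positive pools, and returns the first $k$ as $\hat S_k$ and up to $2k$ as $\hat S_{2k}$. We need only that $\hat S_k=S$ when $C(S)=S$, and that $\hat S_{2k}\supseteq S$ when $|C(S)|\le2k$.

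\subsection{Performance Guarantees}
\begin{theorem}[Sufficient Number of Tests]\label{thm:upper}
Let $1\le k\le n/2$ and $\pi=kn/(b(n-k))$. Under the $(d,b)$ partition design, every fixed $S$ of size $k$ satisfies
\begin{align}\label{eq:upperprob}
\PP\{S\not\subseteq\hat S_k\}\le(n-k)\pi^d,\qquad
\PP\{S\not\subseteq\hat S_{2k}\}\le\Big(\frac{e(n-k)\pi^d}{k+1}\Big)^{k+1}.
\end{align}
Moreover, for every $\delta\in[0,1/2]$,
\begin{align}\label{eq:upper}
m^*(\delta)\le\min_{1\le d\le P_c}d\left\lceil\max\Big\{\frac n{P_r},\,\frac{kn}{n-k}(e^2Q)^{1/d}\Big\}\right\rceil .
\end{align}
\end{theorem}
Appendix~\ref{app:upper} contains the proof. Our main result says that no design or decoder does substantially better.

\begin{theorem}[Optimal Number of Tests]\label{thm:main}
There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$, $\Lambda^{100}\le k\le n/8$ and $\delta\in[0,1/2]$. Let $d\ge2$. If at least $n/\Lambda$ columns of a design have weight at most $d$, and some decoder fails with probability at most $\delta$, then
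\begin{align}\label{eq:lower}
m\ge kQ^{1/d}/\Lambda^{100}.
\end{align}
Consequently, for all $P_c\ge2$ and $P_r\ge1$,
\begin{align}\label{eq:twosided}
M/\Lambda^{100}\le m^*(\delta)\le24\Lambda M,\qquad M=\max\{n/P_r,\;kQ^{1/P_c}\}.
\end{align}
\end{theorem}
Appendix~\ref{app:main} contains the proof. When dilution is the binding constraint, the logarithmic gap disappears.

\begin{theorem}[Exact Constant under Dilution]\label{thm:sharp}
Fix $\theta,\beta\in(0,1)$ and $\alpha\in[0,1]$ such that $\tau=(1+\alpha)/(1-\beta)$ is not an integer. Let $n\to\infty$ with $\Lambda^{100}\le k\le n^\theta$, $\delta\le1/2$, $P_r=N^{\beta+o(1)}$ and $D=N^{\alpha+o(1)}$. If $P_c\ge\lceil\tau\rceil$, then
\begin{align}
m^*(\delta)=(1+o(1))\,\lceil\tau\rceil\,n/P_r .
\end{align}
If $2\le P_c<\tau$, then $m^*(\delta)=kN^{(1+\alpha)/P_c+o(1)}$.
\end{theorem}
Appendix~\ref{app:sharp} contains the proof.

\textit{Optimal Pooling Parameters:} In the first case of Theorem~\ref{thm:sharp}, it is asymptotically optimal to use $\lceil\tau\rceil$ rounds of full pools. Dividing samples further gains nothing. With one division fewer, the number of tests grows by a power of $n$.

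\begin{remark}
The exponent $100$ has not been optimized, and $n_0$ is large. Theorems~\ref{thm:main} and~\ref{thm:sharp} are asymptotic statements, whereas Theorem~\ref{thm:upper} applies at every population size.
\end{remark}

\subsection{The Conjectured Bounds of Li, Chai and Lai}
Conjectures 1 and 2 of \cite{losc} concern the Top-$k$ rule for two designs with independent rows. Both follow from the usual analysis of COMP \cite{chan}. In these designs a given row is negative and contains a given negative sample with probability
\[
\eta=p(1-p)^k\qquad\text{or}\qquad \eta=\frac{P_r}{n}\binom{n-k-1}{P_r-1}\Big/\binom{n-1}{P_r-1},
\]
where $p$ is the Bernoulli parameter. Hence $\PP\{C(S)\ne S\}\le(n-k)(1-\eta)^m$. This is at most $\epsilon$ once $m\ge\log((n-k)/\epsilon)/(-\log(1-\eta))$, which is the conjectured bound with constant one.

\section{Results}\label{sec:results}
The comparisons in this section are analytical.

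\subsection{Comparison with the Guarantees for LoSc}
Take $d=\lceil\log(n/\epsilon)\rceil$ and $b=\lceil\max\{n/P_r,2ek\}\rceil$ in \eqref{eq:upperprob}. The error guarantees of Theorems 1 and 2 of \cite{losc} then hold with $O((k+n/P_r)\log(n/\epsilon))$ tests, in place of a quadratic number. With $d=P_c$, \eqref{eq:upperprob} recovers their Theorem 3 up to rounding and a factor $n/(n-k)$, and also controls the pool size. Theorem~\ref{thm:main} shows that the resulting Top-$2k$ tradeoff between $m$ and $\delta$ is optimal up to logarithms. It continues down to $\delta=N^{-k}$, below which the cost is that of zero error.

\subsection{The Cost of Reliability}
Table~\ref{tab} shows the effect of $\delta$. The lower bounds in its first row need only counting. For $\alpha>0$, \eqref{eq:lower} exceeds the counting bound by the factor $N^{\alpha/P_c-o(1)}$.

For example, three pools per sample require $kN^{1/3+o(1)}$ tests at a fixed failure probability and $kN^{2/3+o(1)}$ at zero error. With pools of size $N^{0.7}$ and $P_c\ge7$, the corresponding numbers are $(4+o(1))n/P_r$ and $(7+o(1))n/P_r$. A $k$-disjunct matrix needs at least $\min\{n,(k+1)n/P_r\}$ tests \cite{inan}.

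\begin{table}[ht]
\centering
\caption{The value of $m^*(\delta)$ for $\Lambda^{100}\le k\le n^\theta$}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccc}
\hline
Failure probability & Fixed $P_c\ge2$, no limit on $P_r$ & $P_r=N^{\beta+o(1)}$, no limit on $P_c$, $\tau\notin\mathbb Z$\\ \hline
fixed $\delta\in(0,1/2]$ & $kN^{1/P_c+o(1)}$ & $(1+o(1))\lceil 1/(1-\beta)\rceil\,n/P_r$\\
$\delta=N^{-\alpha k}$, $0<\alpha\le1$ & $kN^{(1+\alpha)/P_c+o(1)}$ & $(1+o(1))\lceil(1+\alpha)/(1-\beta)\rceil\,n/P_r$\\
$\delta=0$ & $kN^{2/P_c+o(1)}$ & $(1+o(1))\lceil2/(1-\beta)\rceil\,n/P_r$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We have determined the number of tests for Top-$2k$ screening under both constraints at every failure probability, up to logarithms in general and to first order when dilution is binding. Three questions remain. We have not found the right logarithmic factor in \eqref{eq:twosided}, nor the constant when $\tau$ is an integer. For lists of size $\lambda k$ with $\lambda>1$, the proof of Theorem~\ref{thm:upper} gives the zero-error exponent $\lambda/((\lambda-1)P_c)$, and we have shown it to be optimal only for $\lambda=2$.

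\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
In one round, at most $k(\lceil n/b\rceil-1)\le kn/b$ negative samples share a pool with $S$. Given their number, they form a uniform subset of $[n]\setminus S$. So $\ell$ given negatives all belong to $C(S)$ with probability at most $\pi^{d\ell}$, and
\[
\PP\{|C(S)|\ge k+\ell\}\le\binom{n-k}{\ell}\pi^{d\ell}.
\]
Taking $\ell=1$ and $\ell=k+1$ gives \eqref{eq:upperprob}.

Let $b$ be the ceiling in \eqref{eq:upper}. The design is admissible and $\pi^d\le1/(e^2Q)$, so some realization fails on a fraction less than $(eD)^{-k}$ of the sets $S$. If $D=\delta^{-1/k}$, this is less than $\delta$. If $D=N$, it is less than $1/\binom nk$, so that realization never fails. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Suppose there are too few tests. We build a walk on tuples of samples in which about half of the tuples cover all the others. This gives many sets with almost $2k$ candidates. Closed walks give a small set with a surplus of candidates, which lifts the count above $2k$.

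Throughout, $n$ is large and implied constants are absolute. We write $H$ for entropy and $I$ for mutual information. By data processing, any two laws $\mu,\mu'$ and any event $\mathcal E$ satisfy
\begin{align}\label{eq:kl}
\mu(\mathcal E)\log(1/\mu'(\mathcal E))\le\KL(\mu\|\mu')+\log2 .
\end{align}

\subsection{Words and the Counting Bound}
There are at most $2^m$ lists, each containing at most a fraction $(2k/n)^k\le4^{-k}$ of the $k$-sets. Since $\delta\le1/2$, we have $m\ge k$. Put $q=2(m+1)$, so that $k\le q\le4m$.

Let $E_0$ be the set of samples lying in at most $d$ pools. Write the pools of each $x\in E_0$ as a sequence, padded with blanks to length $d$. Each position partitions $E_0$ into at most $m+1$ classes. Cut these into at most $q$ pieces in total, each of size at most $\lceil2n/q\rceil$, and label the pieces by elements of $[q]$. Each $x\in E_0$ now has a word in $[q]^d$. A set or tuple \emph{carries} the symbol $(j,v)$ if one of its members has $v$ in position $j$. By construction,
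\begin{align}\label{eq:carry}
\text{if $S$ carries all $d$ symbols of $x$, then $x\in C(S)$.}
\end{align}
For a tuple or multiset $A$ from $E_0$ and $J\subseteq[d]$, the \emph{histogram} $Y_J(A)$ counts the occurrences in $A$ of each symbol $(j,v)$ with $j\in J$. On $s$-tuples with $s\le q$, it takes at most $\binom{q+s-1}{s}^{|J|}\le(2eq/s)^{|J|s}$ values.

\begin{lemma}\label{lem:count}
For every $d\ge1$, if $|E_0|\ge n/\Lambda$ then $m\ge kN^{1/d}/\Lambda^3$.
\end{lemma}
\begin{proof}
Suppose not. Then $N>\Lambda^3$, so $|E_0|\ge2k$. By Chebyshev's inequality, $s=|S\cap E_0|\ge k/(2\Lambda)$ with probability $1-o(1)$. Condition on a value of $S\setminus E_0$ for which this holds. The set $S\cap E_0$ is uniform, and its full histogram determines the outcomes. The conditional success probability is therefore at most
\[
\big[(2eq/s)^d\,2k/|E_0|\big]^s\le\big[2\Lambda(16e/\Lambda^2)^d\big]^s=o(1),
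\]
contrary to $\delta\le1/2$.
\end{proof}

From now on let $d\ge2$, and \emph{assume that \eqref{eq:lower} is false}. From $m\ge k$, $Q\le N^2$ and Lemma~\ref{lem:count} we obtain
\begin{align}\label{eq:basic}
N\ge\Lambda^{100},\qquad d\le\Lambda,\qquad q\le4n/\Lambda^{100},\qquad D\ge\Lambda .
\end{align}
For $s\ge k/\Lambda^{61}$ we have $2eq/s\le Q^{1/d}\Lambda^{-38}$, and hence
\begin{align}\label{eq:key}
(2eq/s)^d\le Q\Lambda^{-76}\le N^2\Lambda^{-76}.
\end{align}
We shall contradict the inequality $\delta\le D^{-k}$, which holds by the definition of $D$.

\subsection{Guessing Samples from Histograms}
Put $\phi=\Lambda^{-10}$. A set $E\subseteq E_0$ and an integer $r$ form a \emph{regular} pair if
\[
|E|\ge n/\Lambda^{22},\qquad k/\Lambda^{51}\le r\le2\phi k .
\]
Then $\phi r\ge k/\Lambda^{61}\ge\Lambda^{39}$ and $k/|E|\le\Lambda^{-78}$. A \emph{layer} is a uniformly random element of $E^r$. Entries are always counted with multiplicity.

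If $W$ is a function of a random object $X$, a \emph{guess from $W$} is a random set of at most $3k$ samples that is conditionally independent of $X$ given $W$. Every guess is a mixture of deterministic guesses $F(W)$, so it suffices to prove upper bounds for these.

\begin{lemma}\label{lem:half}
Let $(E,r)$ be regular, $A$ a layer and $|J|\le d/2$. For every integer $s\ge\phi r$, a guess from $Y_J(A)$ contains at least $s$ entries of $A$ with probability at most $e^{-s}$. In particular, it contains $O(\phi r)$ entries in expectation.
\end{lemma}
\begin{proof}
Let $s\le r$. Choose $s$ indices, in at most $(e/\phi)^s$ ways, and condition on the other entries. The histogram on $J$ of the chosen entries determines the guess. So at most $(2eq/s)^{ds/2}(3k)^s$ values of the chosen subtuple lie inside the guess that they produce. By \eqref{eq:key}, the probability is at most
\[
\big[(e/\phi)\,N\Lambda^{-38}\,3k/|E|\big]^s\le(3e/\Lambda^6)^s\le e^{-s}.\qedhere
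\]
\end{proof}

For odd $d$ the positions cannot be halved, and we use a dichotomy. After passing to a subset of the samples, either one of two overlapping halves reveals almost no entries, or each reveals almost all of them.

\begin{lemma}\label{lem:dich}
Let $d=2u+1$, $L_1=\{1,\dots,u+1\}$ and $L_2=\{u+1,\dots,d\}$. There is a regular pair $(E,r)$ whose layer $A$ satisfies one of the following.
\begin{enumerate}
\item[(a)] For some $i\in\{1,2\}$, every guess from $Y_{L_i}(A)$ contains $O(\phi r)$ entries of $A$ in expectation.
\item[(b)] We have $r/|E|\le\phi k/n$. For both $i=1,2$ there is a map $G_i$, whose values are sets of at most $12k/\phi$ samples, such that in expectation $O(\phi r)$ entries of $A$ lie outside $G_i(Y_{L_i}(A))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\nu=\phi k/|E_0|$. Let $Z_E$ be the multiset in which the elements of $E$ have independent Poisson multiplicities of mean $\nu$. For any set-valued map $F$, the Poisson size-bias identity shows that the expected number of entries of $Z_E$ in $F(Y_L(Z_E))$ is
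\begin{align}\label{eq:mecke}
\nu\sum_{x\in E}g(x),\qquad g(x)=\PP\{x\in F(Y_L(Z_E+x))\}.
\end{align}
Call $L$ \emph{hidden on $E$} if $g$ has average at most $\phi$ over $E$ for every deterministic guess $F$. Otherwise, for some guess, at least $\phi|E|/2$ samples have $g(x)\ge\phi/2$.

For $i=1,2$ in turn, stop if $L_i$ is hidden on $E_{i-1}$. If it is not, choose such a guess $F_i$, with function $g_i$, and put $E_i=\{x\in E_{i-1}:g_i(x)\ge\phi/2\}$.

We return from multisets to layers as follows. Given its size $r$, a Poisson multiset of constant intensity is the multiset of entries of a layer. If its mean size $\rho$ is large, then $r\in[\rho/2,2\rho]$ with probability at least $1/2$. So a nonnegative statistic of mean $O(\phi\rho)$ has conditional mean $O(\phi r)$ for some $r$ in this range.

Suppose we stop at step $i$. Take $E=E_{i-1}$, for which $\phi^2k/2\le\rho\le\phi k$. The best guess selects the $3k$ samples of largest conditional expected multiplicity. It remains best given the size, because the histogram determines the size. Applying the preceding paragraph to the number of entries in this guess gives (a).

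Suppose we do not stop. Take $E=E_2$, so that $|E|\ge\phi^2|E_0|/4$, and put $K=8/\phi^2$. Fix $i$ and write $Z_{E_{i-1}}$ as a sum of $K$ independent Poisson multisets of intensity $\nu/K$. Let $Z^*$ be the part of the first summand in $E$, and let $Z'=Z_{E_{i-1}}-Z^*$, which is independent of $Z^*$. Define
\[
h_x(y)=\PP\{x\in F_i(y+Y_{L_i}(Z'))\},\qquad G_i(y)=\{x:h_x(y)\ge\phi/4\}.
\]
Since $\sum_xh_x(y)\le3k$, we have $|G_i(y)|\le12k/\phi$.

Fix $x\in E$ and let $f$ be the indicator of $x\in F_i(Y_{L_i}(Z_{E_{i-1}}+x))$. Its centered conditional expectations given the individual summands are projections onto mutually orthogonal subspaces, and they have equal variances. Each variance is thus at most $\operatorname{Var}(f)/K\le g_i(x)/K$. It follows that $\EE[f\mid Z^*]=h_x(Y_{L_i}(Z^*+x))$ has mean $g_i(x)\ge\phi/2$ and variance at most $g_i(x)/K$. By Chebyshev's inequality,
\[
\PP\{x\notin G_i(Y_{L_i}(Z^*+x))\}\le4/(Kg_i(x))\le\phi .
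\]
The law of $Z^*$ does not depend on $i$, and its mean size is $\rho=\nu|E|/K\in[\phi^5k/32,\phi k]$. By \eqref{eq:mecke} at intensity $\nu/K$, the numbers of entries missed by $G_1$ and by $G_2$ have total mean at most $2\phi\rho$. Choose $r$ as above. The pair $(E,r)$ is regular and $r/|E|\le2\nu/K\le\phi k/n$, so (b) holds.
\end{proof}

Given a regular pair and a partition $[d]=J_0\cup J_1\cup J_2$, a \emph{block} is a pair $X=(A,A')$ in which $A$ is a layer and $A'$ is a conditionally independent copy of $A$ given $Y_{J_0}(A)$. Its two \emph{faces} are
\[
U(X)=(Y_{J_1}(A),Y_{J_1}(A')),\qquad V(X)=(Y_{J_2}(A),Y_{J_2}(A')).
\]

\begin{lemma}\label{lem:block}
The regular pair and the partition can be chosen so that:
\begin{enumerate}
\item[(i)] every guess from either face contains $O(\phi r)$ entries of $X$ in expectation;
\item[(ii)] in expectation, $O(\phi r)$ entries are repeated within $X$;
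\item[(iii)] some rule depending only on $X$ marks $O(\phi r)$ entries in expectation, and for every integer $s\ge\phi r$, a guess from $U(X)$ contains at least $2s$ unmarked entries with probability at most $2e^{-s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For even $d$, take $E=E_0$, $r=\lceil\phi k\rceil$ and $|J_1|=|J_2|=d/2$. In case (a) of Lemma~\ref{lem:dich}, take $J_2=L_i$ and let $J_1$ be its complement. In both cases $J_0$ is empty and the two layers are independent. Mark nothing. The claims follow from Lemma~\ref{lem:half}, statement (a), and $r/|E|\le\phi$.

In case (b), take $J_0=\{u+1\}$ and $J_i=L_i\setminus J_0$. Call the symbol in position $u+1$ the \emph{middle symbol}. Generate $X$ from $r$ independent pairs $(a_t,a_t')$, where $a_t$ is uniform on $E$ and $a_t'$ is uniform among the samples of $E$ with the same middle symbol, and then shuffle the second tuple. Claim (ii) holds because $r/|E|\le\phi$ and $\PP\{a_t=a_t'\}\le q/|E|\le\phi$.

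Mark both entries of a pair in each of the following situations:
\begin{itemize}
\item fewer than $\phi|E|/q$ samples of $E$ have its middle symbol;
\item another pair has the same middle symbol;
\item $a_t\notin G_1(Y_{L_1}(A))$ or $a_t'\notin G_1(Y_{L_1}(A'))$.
\end{itemize}
Their probabilities are at most $\phi$, $r\lceil2n/q\rceil/|E|\le3\phi$ and $O(\phi)$, respectively. The marks depend only on $X$, since pairs with an unrepeated middle symbol can be read off from $X$.

Fix a deterministic guess $F(U)$ and $s$ indices, and condition on the other pairs. We count the values of the chosen pairs for which all are unmarked and have $a_t\in F(U)$. Their two histograms on $J_1$ can be chosen in at most $(2eq/s)^{(d-1)s}$ ways. This determines $U$, leaving at most $(3k)^s$ choices for the $a_t$. The middle symbols are now known, and hence so is $G_1(Y_{L_1}(A'))$. The $a_t'$ lie in this set and have prescribed, distinct middle symbols. By the AM--GM inequality, there are at most $(12k/(\phi s))^s$ choices for them. Each unmarked value of a pair has probability at most $q/(\phi|E|^2)$.

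Summing over the indices and using \eqref{eq:key}, the probability that $F(U)$ contains at least $s$ unmarked entries of $A$ is at most
\[
\left[\frac e\phi\Big(\frac{2eq}s\Big)^{d-1}3k\,\frac{12k}{\phi s}\,\frac q{\phi|E|^2}\right]^s
=\left[\frac{18k^2}{\phi^3|E|^2}\Big(\frac{2eq}s\Big)^{d}\right]^s\le(18/\Lambda^2)^s\le e^{-s}.
\]
By symmetry the same holds for $A'$. This gives (iii), and therefore (i) for $U$. The same argument with $G_2$ gives (i) for $V$.
\end{proof}

\subsection{Walks and a Surplus of Candidates}
Fix the choices in Lemma~\ref{lem:block}. A \emph{walk} $X_1,\dots,X_T$, with $X_i=(A_i,A_i')$, starts from a block $X_1$. For odd $i$, draw $X_{i+1}$ afresh from the block law conditioned on $V(X_{i+1})=V(X_i)$. For even $i$, do the same with $U$. Put $W_0=U(X_1)$, and for $i\ge1$ let $W_i=V(X_i)$ if $i$ is odd and $W_i=U(X_i)$ if $i$ is even.

Every $X_i$ has the block law. Given $W_i$, the blocks up to $X_i$ are independent of the later ones. Relative to $X_i$, the samples in earlier blocks therefore form a guess from $W_{i-1}$, and those in later blocks form a guess from $W_i$, provided there are at most $3k$ of them.

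For $z\in\mathbb R^E$, let $\partial z(j,v)$ be the sum of $z_x$ over the samples $x$ with symbol $(j,v)$. A set is \emph{balanced} if it is the support of some $z$ with $\partial z=0$. A union of balanced sets is balanced, as a generic linear combination shows. Every symbol carried by the support of such a $z$ is carried both by $\{z>0\}$ and by $\{z<0\}$. Thus all symbols of a balanced set are carried by a subset of at most half its size.

\begin{lemma}\label{lem:bal}
There is a map $B$ from $E^r$ to balanced sets of size at most $12\Lambda^6r$ such that, in expectation, $O(r/\Lambda^2)$ entries of a layer $A$ lie outside $B(A)$.
\end{lemma}
\begin{proof}
Let $\omega$ be a walk of length $T=2\Lambda^6+1$. It has $2rT\le k$ entries. Put $\sigma=(W_0,W_T)$, and let $\omega'$ be a conditionally independent copy of $\omega$ given $\sigma$. Writing $\mathbf 1_A$ for the multiplicity vector of $A$, set
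\[
z(\omega)=\sum_{i=1}^T(-1)^i(\mathbf 1_{A_i}-\mathbf 1_{A_i'}).
\]
The vector $\partial z(\omega)$ vanishes on $J_0$ and telescopes on $J_1$ and $J_2$, so it depends only on $\sigma$. Hence the support of $z(\omega)-z(\omega')$ is balanced. Its size is at most $4rT\le12\Lambda^6r$.

Write $X_{<i}=(X_1,\dots,X_{i-1})$. Conditional independence and the chain rule give
\[
\sum_{i=2}^TI(X_i;\sigma\mid W_{i-1})\le\sum_{i=2}^TI(X_i;\sigma,X_{<i}\mid W_{i-1})=\sum_{i=2}^TI(X_i;\sigma\mid X_{<i})\le H(\sigma)\le2dr\log q\le2\Lambda^2r .
\]
So some odd $i\ge3$ satisfies $I(X_i;\omega'\mid W_{i-1})\le I(X_i;\sigma\mid W_{i-1})\le2r/\Lambda^4$. For this index, $W_{i-1}=U(X_i)$.

Let $s=\lceil r/\Lambda^2\rceil$, and let $\mathcal E$ be the event that at least $2s$ unmarked entries of $X_i$ occur in $\omega'$. Consider the law under which $X_i$ and $\omega'$ keep their conditional distributions given $W_{i-1}$ but are conditionally independent. Under it, $\mathcal E$ has probability at most $2e^{-s}$ by Lemma~\ref{lem:block}(iii). The divergence of the true law from this one is $I(X_i;\omega'\mid W_{i-1})$. By \eqref{eq:kl},
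\[
\PP(\mathcal E)\le\frac{2r/\Lambda^4+\log2}{s-\log2}=O(\Lambda^{-2}).
\]
Thus $O(r/\Lambda^2)$ entries of $X_i$ occur in $\omega'$ in expectation. By Lemma~\ref{lem:block}(i) and (ii), in expectation $O(\phi r)$ of its entries occur elsewhere in $\omega$. All its other entries lie in the support of $z(\omega)-z(\omega')$. Since $A_i$ is a layer, it suffices to let $B(a)$ be a balanced set of size at most $12\Lambda^6r$ containing as many entries of $a$ as possible.
\end{proof}

\begin{lemma}\label{lem:surplus}
There is a set $S_0$ with $|S_0|\le k/\Lambda$ and $|C(S_0)|\ge2|S_0|+k/(2\Lambda^9)$.
\end{lemma}
\begin{proof}
Take $\kappa=\lceil k/(\Lambda^9r)\rceil$ independent layers $R_1,\dots,R_\kappa$. Then $k/\Lambda^9\le\kappa r\le2k/\Lambda^9$. For each $c\in[\kappa]$ and $j\in[d]$, independently draw a layer $R_{c,j}$ conditioned to have the same histogram as $R_c$ in position $j$. The set $B^*=\bigcup_{c,j}B(R_{c,j})$ is balanced and has size at most $24k/\Lambda^2$. Discard an entry of $R_c$ in each of three cases.
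\begin{itemize}
\item One of its symbols is not carried by $B^*$. For each $j$, the entries of $R_c$ and $R_{c,j}$ can be matched so as to agree in position $j$. By Lemma~\ref{lem:bal}, this case has expected count $O(dr/\Lambda^2)$.
\item It lies in $B(R_{c,j})$ for some $j$. This set is a guess from $Y_{\{j\}}(R_c)$, and $d\ge2$. By Lemma~\ref{lem:half}, the expected count is $O(d\phi r)$.
\item It lies in some $B(R_{c',j})$ with $c'\ne c$, or equals another entry of $R_1,\dots,R_\kappa$. By independence, the expected count is at most $2kr/|E|$.
\end{itemize}
Each count is $o(r)$, so in some realization at least $\kappa r/2$ entries remain. They are distinct samples outside $B^*$, and $B^*$ carries all their symbols. Let $S_0\subseteq B^*$ carry all symbols of $B^*$, with $|S_0|\le|B^*|/2$. By \eqref{eq:carry}, $C(S_0)$ contains $B^*$ and the remaining entries.
\end{proof}

\subsection{Counting the Sets on Which the Decoder Fails}
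Call a set or tuple \emph{bad} if its candidate set has more than $2k$ elements. Let $p_0$ be the probability that a uniform element of $[n]^{k-1}$ is bad. By monotonicity, at least a fraction $p_0$ of the $(k-1)$-sets are bad.

If $S'$ is a bad $(k-1)$-set, the sets $S'\cup\{x\}$ with $x\in C(S')\setminus S'$ all give the same outcomes, and their union is $C(S')$. The decoder fails on at least one of them. Each $k$-set arises from at most $k$ sets $S'$, so
\begin{align}\label{eq:delta}
\delta\ge\frac{p_0\binom n{k-1}}{k\binom nk}\ge\frac{p_0}{n}.
\end{align}

If a layer were bad with probability at least $1/\Lambda$, then $p_0\ge(|E|/n)^r/\Lambda\ge e^{-k}$. This would give $\delta\ge e^{-2k}>D^{-k}$, by \eqref{eq:basic}. So a layer $A$ is bad with probability less than $1/\Lambda$. Its full histogram determines $C(A)$, which contains its entries. Consequently
\begin{align}\label{eq:cond}
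H(A\mid Y_{[d]}(A))\le r\,\EE\log|C(A)|\le r\log(2ek).
\end{align}

Let $T$ be the largest integer with $(T+2)r+|S_0|\le k-1$, so that $k-|S_0|-3r\le Tr\le k$. Take a walk of length $T$. Let $\Pi\in[n]^{(T+2)r}$ be the concatenation of the layers $A_i$ for odd $i$, the layers $A_i'$ for even $i$, and the remaining layer of each of $X_1$ and $X_T$. A layer omitted from $\Pi$ shares its histogram on $J_0$ with the other layer of its block. It shares its histograms on $J_1$ and $J_2$ with layers of the two neighboring blocks. All three of these layers belong to $\Pi$. Thus $\Pi$ determines the full histogram of every omitted layer, and $C(\Pi)$ contains all $2Tr$ entries of the walk.

\paragraph{The set $S_0\cup\Pi$ is usually bad}
Fix $C_0\subseteq C(S_0)$ of size $2|S_0|+\lceil k/(2\Lambda^9)\rceil\le k$. For each $i$, the set $C_0$ together with the blocks before $X_i$ is a guess from $W_{i-1}$. By Lemma~\ref{lem:block}(i) and (ii), the number of entries of the walk that lie in $C_0$ or repeat an earlier entry has mean $O(\phi k)$. By Markov's inequality, it is at most $k/(4\Lambda^9)$ with probability $1-O(1/\Lambda)$. On that event,
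\begin{align}\label{eq:bad}
|C(S_0\cup\Pi)|\ge|C_0|+2Tr-\frac k{4\Lambda^9}\ge2k-6r+\frac k{4\Lambda^9}>2k .
\end{align}

\paragraph{The tuple $\Pi$ has large entropy}
The histogram of a layer in one position has entropy at most $h=r\log(2eq/r)$. Hence a block $X$ satisfies
\[
H(X)\ge2r\log|E|-|J_0|h,\qquad H(U(X))\le2|J_1|h,\qquad H(V(X))\le2|J_2|h .
\]
Each type of face occurs at most $T/2$ times among $W_1,\dots,W_{T-1}$, so
\[
H(X_1,\dots,X_T)=TH(X)-\sum_{i=1}^{T-1}H(W_i)\ge2Tr\log|E|-Tdh .
\]
By \eqref{eq:cond}, the omitted layers have entropy at most $Tr\log(2ek)$ given $\Pi$. Using \eqref{eq:key} and $D\ge\Lambda$, the divergence of the law of $\Pi$ from the uniform law on $[n]^{(T+2)r}$ is
\begin{align}\label{eq:div}
(T+2)r\log n-H(\Pi)
&\le2r\log n+Tr\log\frac{2ekn\,(2eq/r)^d}{|E|^2}\notag\\
&\le2r\Lambda+Tr\log\frac{2eD}{\Lambda^{32}}\le k+k\log\frac D\Lambda .
\end{align}

\paragraph{The contradiction}
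Let $p_1$ be the probability that $S_0$ together with a uniform element of $[n]^{(T+2)r}$ is bad. By \eqref{eq:kl}, \eqref{eq:bad}, \eqref{eq:div} and $\log D\le\Lambda$,
\[
\log(1/p_1)\le(1+O(1/\Lambda))\big(k\log(D/\Lambda)+k+\log2\big)\le k\log(D/\Lambda)+O(k).
\]
Requiring the first $|S_0|$ entries of a uniform $(k-1)$-tuple to list $S_0$ shows that $p_0\ge n^{-|S_0|}p_1\ge e^{-k}p_1$. Now \eqref{eq:delta} gives
\[
\delta\ge e^{-O(k)}\Lambda^kD^{-k}>D^{-k}
\]
for large $n$. This contradiction proves \eqref{eq:lower}.

\subsection{The Two-Sided Bound}
For an admissible design, \eqref{eq:lower} with $d=P_c$ gives $m\ge kQ^{1/P_c}/\Lambda^{100}$. Moreover, either $mP_r\ge n/2$, or at least half of the samples are untested. In the second case Lemma~\ref{lem:count} with $d=1$ gives $m\ge n/\Lambda^3$. This proves the lower bound in \eqref{eq:twosided}.

For the upper bound, take $d=\min\{P_c,\Lambda\}\ge2$ in \eqref{eq:upper}. Since $Q^{1/\Lambda}\le e^2$, we have $(e^2Q)^{1/d}\le e^3Q^{1/P_c}$. The ceiling is then at most $\lceil\frac87e^3M\rceil\le24M$. \qed

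\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
We have $n/P_r=kN^{1-\beta+o(1)}$, $Q=N^{1+\alpha+o(1)}$ and $\Lambda=N^{o(1)}$. The case $2\le P_c<\tau$ follows from \eqref{eq:twosided}.

Now let $P_c\ge d^*=\lceil\tau\rceil$. Since $\tau>1$ is not an integer, we have $d^*\ge2$ and
\[
\frac{1+\alpha}{d^*}<1-\beta<\frac{1+\alpha}{d^*-1}.
\]
By the first inequality, \eqref{eq:upper} gives $m^*(\delta)\le d^*\lceil n/P_r\rceil$ for large $n$.

Consider an optimal design, and suppose that at least $n/\Lambda$ of its columns have weight at most $d^*-1$. If $d^*\ge3$, then \eqref{eq:lower} gives $m\ge kN^{(1+\alpha)/(d^*-1)-o(1)}$. If $d^*=2$, then Lemma~\ref{lem:count} gives $m\ge kN^{1-o(1)}$. Either bound contradicts the upper bound just proved. So all but $n/\Lambda$ columns have weight at least $d^*$. Counting the ones of $\Phi$ yields $mP_r\ge d^*n(1-1/\Lambda)$, as required. \qed

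\begin{thebibliography}{99}
\bibitem{dorfman} R. Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol. 14, 1943.
\bibitem{losc} J. Li, L. Chai, and Y. Lai, ``Sparse identification for automatic large-scale screening: A constraint-aware framework with ultra fast decoding algorithm,'' arXiv:2609.21321, 2026.
\bibitem{gandikota} V. Gandikota, E. Grigorescu, S. Jaggi, and S. Zhou, ``Nearly optimal sparse group testing,'' arXiv:1708.03429.
\bibitem{chan} C. L. Chan, P. H. Che, S. Jaggi, and V. Saligrama, ``Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms,'' in \emph{Proc. Allerton Conf.}, 2011.
\bibitem{gebhard} O. Gebhard, M. Hahn-Klimroth, O. Parczyk, M. Penschuck, M. Rolvien, J. Scarlett, and N. Tan, ``Near-optimal sparsity-constrained group testing: Improved bounds and algorithms,'' arXiv:2004.11860.
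\bibitem{tan} N. Tan, W. Tan, and J. Scarlett, ``Performance bounds for group testing with doubly-regular designs,'' arXiv:2201.03745.
\bibitem{inan} H. A. Inan, P. Kairouz, and A. Ozgur, ``Sparse combinatorial group testing,'' arXiv:1711.05403.
\bibitem{debonis} A. De Bonis, L. Gasieniec, and U. Vaccaro, ``Optimal two-stage algorithms for group testing problems,'' \emph{SIAM J. Comput.}, vol. 34, 2005.
\bibitem{cheraghchi} M. Cheraghchi and V. Nakos, ``Combinatorial group testing and sparse recovery schemes with near-optimal decoding time,'' arXiv:2006.08420.
\bibitem{mcmorrow} D. McMorrow and J. Scarlett, ``Optimal non-adaptive group testing with one-sided error guarantees,'' arXiv:2506.10374.
\bibitem{feige} U. Feige, ``Small linear dependencies for binary vectors of low weight,'' in \emph{Building Bridges}. Springer, 2008.
\bibitem{gkm} V. Guruswami, P. K. Kothari, and P. Manohar, ``Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random,'' in \emph{Proc. STOC}, 2022.
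\bibitem{hkm} J.-T. Hsieh, P. K. Kothari, and S. Mohanty, ``A simple and sharper proof of the hypergraph Moore bound,'' arXiv:2207.10850.
\bibitem{bandeira} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti, and R. Wang, ``The hypergraph Moore bound,'' arXiv:2607.14068, 2026.
\bibitem{schmidhuber} A. Schmidhuber and M. B. Hastings, ``A spectral proof of the hypergraph Moore bound,'' arXiv:2607.26028, 2026.
\bibitem{bgp} J. Brakensiek, V. Guruswami, and A. Putterman, ``The reach of Abelian covers in hypergraphs,'' arXiv:2609.36761, 2026.
\bibitem{babu} S. A. Babu and J. Radhakrishnan, ``An entropy-based proof for the Moore bound for irregular graphs,'' in \emph{Perspectives in Computational Complexity}. Birkh\"auser, 2014.
\bibitem{szegedy} B. Szegedy, ``An information theoretic approach to Sidorenko's conjecture,'' arXiv:1406.6738.
\bibitem{kv} V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol. 11, 1983.
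\end{thebibliography}
\end{document}
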